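# On the Complexity of Non-blocking Counter Reachability Games in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a counter reachability game under the non-blocking semantics, two players update a vector of counters, negative values are replaced by zero, and one player tries to reach a given location with a given vector. Reichert showed that with one counter and unit updates, the winner can be found in polynomial time for the objective 0, whereas the objective 1 is PSPACE-complete. We extend this distinction to every fixed dimension $d$ and to binary updates. The problem is decidable exactly when $d=1$, or the objective vector is zero, or $d=2$ and one entry of the objective is zero. With objective zero and binary updates, it is polynomial-time Turing equivalent to mean-payoff games for $d=1$, EXPTIME-complete for $d=2$, and $\mathbf F_d$-complete for $d\ge3$. With objective zero and unit updates, it is PSPACE-complete for $d=2$ and still $\mathbf F_d$-complete for $d\geq 3$. When $d=2$ and exactly one entry is zero, it is EXPSPACE-hard with unit updates and 2-EXPSPACE-hard with binary updates; we leave the exact complexity of this case open.

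## 1 Introduction

A counter reachability game takes place on a finite graph whose edges carry vectors of $\mathbb Z^d$. Each location belongs to one of two players, Reacher and Opponent. The owner of the current location selects an edge, and its label updates $d$ counters. Reacher tries to arrive at a location $q_f$ with a prescribed counter vector $x_f$.

Reichert [15] compared three ways of treating a counter that would drop below zero. The $\mathbb Z$ semantics allows negative values, the VASS semantics forbids the move, and the *non-blocking VASS semantics* sets the counter to zero. Under the first two, the winner is undecidable from dimension two on [4, 15].

In dimension one, for *short-ranged* systems, whose labels lie in $\{-1,0,1\}$, the problem is PSPACE-complete under the first two semantics, and under the non-blocking semantics with objective 1. With objective 0, the non-blocking problem is in P [15]. Hunter [7] later proved that one-counter reachability games with binary labels are EXPSPACE-complete. His result does not cover the non-blocking problem with objective 0, for which, to the best of our knowledge, nothing better than membership in NP was known (see [16]).

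The non-blocking semantics has since been studied for one player, under the name *monus semantics*, by Baumann, Madnani, Mazowiecki and Zetzsche [2]. Reachability is then decidable for all dimensions and objectives. Our main result concerns two players. We write $\text{Reach-NBVASS}_d(x_f)$ for the problem of deciding the winner.

**Theorem 1.** *Fix $d\ge1$ and $x_f\in\mathbb N^d$.*

1. *$\text{Reach-NBVASS}_d(x_f)$ is decidable if $d=1$, if $x_f=0$, or if $d=2$ and $x_f$ has a zero entry. In every other case it is undecidable, even for short-ranged systems.*
2. *For $x_f=0$, its complexity is as follows.*

   | | short-ranged | binary labels |
   |---|---|---|
   | $d=1$ | in P (known [15]) | polynomial-time Turing equivalent to mean-payoff games |
   | $d=2$ | PSPACE-complete | EXPTIME-complete |
   | $d\ge3$ | $\mathbf F_d$-complete | $\mathbf F_d$-complete |

3. *If $d=2$ and exactly one entry of $x_f$ is zero, it is EXPSPACE-hard for short-ranged systems and 2-EXPSPACE-hard for binary labels.*

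Section 3 treats dimension two or more. With objective zero the game is monotone, so decidability alone follows from Dickson's lemma. Read backwards, it is close to coverability in alternating vector addition systems with the meet semantics, which is Ackermann-complete when the dimension is part of the input [11]. Our contribution for this objective is the exact complexity in each dimension. For $d\ge3$ we adapt to games the methods of Schmitz [18] and Schnoebelen [19] for lossy counter machines. For the objectives of item 3, we obtain decidability from a theorem of Abdulla et al. [1] on one-counter energy games, and the lower bounds from a deterministic variant of Lipton's construction [12].

Section 4 treats dimension one without the short-range property. There the problem is solved by at most one energy game per location.

## 2 Definitions

We follow the terminology of [15]. A *counter system* of dimension $d$ consists of a finite set $Q$ of locations and a finite set $E\subseteq Q\times\mathbb Z^d\times Q$ of edges. Every location has an outgoing edge and belongs to Reacher or to Opponent. We write $\|x\|$ for the maximum norm and $\mathbf e_i$ for the $i$-th unit vector. We let $M\ge1$ be the least positive integer that bounds the norms of all labels. The system is *short-ranged* if $M=1$.

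A *configuration* is a pair $(q,x)\in Q\times\mathbb N^d$, and its norm is $\|x\|$. An edge $(q,v,q')$ leads from it to $(q',x\oplus v)$, where $x\oplus v=\max(x+v,0)$ componentwise. Configurations with the same location are ordered componentwise, and those with different locations are incomparable.

A configuration is *winning* if Reacher can force a visit to the *objective* $(q_f,x_f)$ from it. The problem $\text{Reach-NBVASS}_d(x_f)$ asks, given the system, $q_f$ and $(q_0,x_0)$, whether $(q_0,x_0)$ is winning. Numbers are written in binary. A superscript 1 restricts the problem to short-ranged systems.

An edge can be *split* into a path of short-ranged edges through new locations, along which each counter moves in one direction only. This preserves the winner, and its cost is polynomial in $M$.

For a set $U$ of configurations, $\mathrm{Pre}(U)$ consists of the Reacher configurations with some successor in $U$ and the Opponent configurations with all successors in $U$. Let $W_0=\{(q_f,x_f)\}$ and $W_{n+1}=W_n\cup\mathrm{Pre}(W_n)$. Since branching is finite, the set of winning configurations is $W=\bigcup_n W_n$. It is the least set that contains the objective and is closed under $\mathrm{Pre}$. The *rank* of $c\in W$ is the least $n$ with $c\in W_n$.

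An *energy game* is played on a finitely branching graph with integer weights. Given an initial credit in $\mathbb N$, Opponent wins if the credit plus the sum of the weights seen so far is never negative.

Finally, let $A_1(m)=2m$ and $A_{e+1}(m)=A_e^m(1)$, where the exponent denotes iteration. Thus $A_2(m)=2^m$ and $A_3$ is the tower function. For $d\ge3$, the class $\mathbf F_d$ consists of the problems decidable in time $A_d(p(n))$ for some $p$ bounded by a fixed iterate of $A_{d-1}$. Hardness refers to reductions that run in such a time $p$, and $\mathbf F_3$ is the class TOWER [17]. As $A_d(m+1)\ge2^{A_d(m)}$, an elementary overhead does not affect these classes.

## 3 Non-blocking games in dimension two or more

### 3.1 Reduction from guarded games

We begin with a construction used in most of our lower bounds. As in [15], Opponent enforces a test by threatening to verify it. The vector $x_f$ determines which tests are available.

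In a *guarded game for $x_f$*, Reacher tries to reach a location $\top$, with arbitrary counter values. An edge that leaves a Reacher location may carry one of the following guards:

- $x(i)=0$, for any counter $i$;
- $x(i)>0$, provided that $x_f(i)>0$.

A guard is evaluated before the update, and Reacher loses if he takes an edge whose guard is false.

**Proposition 2.** *For fixed $d$ and $x_f$, guarded games for $x_f$ reduce in polynomial time to $\text{Reach-NBVASS}_d(x_f)$. The reduction preserves the short-range property.*

*Proof.* Add a location $q_f$ whose only edge is a loop with label 0. We use the following Reacher locations.

- The location $\top$ has loops $\pm\mathbf e_j$ for all $j$, and an edge to $q_f$ with label 0. It is winning with every vector.
- The location $\mathrm{zero}_i$ has loops $\pm\mathbf e_j$ for $j\ne i$, and an edge to $q_f$ with label $x_f(i)\,\mathbf e_i$. It is winning exactly when $x(i)=0$.
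- If $x_f(i)>0$, the location $\mathrm{pos}_i$ has loops $\pm\mathbf e_j$ for $j\ne i$, a loop $-\mathbf e_i$, and an edge to $q_f$ with label $(x_f(i)-1)\,\mathbf e_i$. It is winning exactly when counter $i$ can be lowered to 1, that is, when $x(i)>0$.

Replace each guarded edge $(p,v,q)$ by $(p,0,t)$ and $(t,v,q)$, where $t$ is a new Opponent location. Add an edge with label 0 from $t$ to the location that checks the guard. By taking this last edge, Opponent wins if the guard is false and loses if it is true. The winner is therefore unchanged. The new labels are constants and can be split. ∎

### 3.2 Undecidability for nonzero objectives

Two counters with both kinds of guards simulate a two-counter machine. In dimension three, one such counter is enough, because it can detect a decrement that was lost on another counter. Lost decrements are also detected through sums of counters in [2].

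**Theorem 3.** *$\text{Reach-NBVASS}^1_d(x_f)$ is undecidable if $x_f$ has two positive entries, or if $d\ge3$ and $x_f\ne0$.*

*Proof.* We reduce from halting of deterministic two-counter machines [13]. We may assume that the machine starts with both counters at zero and empties them before halting. We build a guarded game in which Reacher owns all locations and selects the branch of every test.

If $x_f$ has two positive entries, the corresponding counters hold those of the machine, and guards force the correct branches. The halting instruction leads to $\top$.

In the second case, let $z$ be a counter with a positive objective and let $y_1,y_2$ be two other counters. All start at zero. The instructions on the $i$-th counter of the machine are simulated as follows.

- An increment adds 1 to both $y_i$ and $z$.
- The zero branch of a test has the guard $y_i=0$.
- The other branch has the guard $z>0$ and subtracts 1 from both $y_i$ and $z$.

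The halting instruction leads to $\top$ through the guards $y_1=0$ and $y_2=0$.

A faithful simulation maintains $z=y_1+y_2$ and respects all guards, so Reacher wins if the machine halts. His only way to deviate without violating a guard is to decrement some $y_i$ that is zero. Such a move increases $y_1+y_2-z$ by one, and all other moves preserve this quantity. It is 0 initially and at most 0 when $\top$ is reached. Hence every winning play is faithful. ∎

### 3.3 Thresholds and energy games

The results of this subsection hold in every dimension, including dimension one. The first extends the downward-closure lemma of [15].

**Lemma 4.** *If $x_f(i)=0$, then lowering counter $i$ in a winning configuration gives a winning configuration of no greater rank.*

*Proof.* The set $W_0$ is closed under lowering counter $i$. Lowering $x(i)$ does not increase the $i$-th entry of $x\oplus v$ and does not change the others. So $\mathrm{Pre}$ preserves this closure property, and every $W_n$ has it. ∎

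Suppose that the last entry of $x_f$ is zero. We write configurations as $(p,y)$, where $y$ is the last counter and $p\in V=Q\times\mathbb N^{d-1}$ is the *position*. The objective is $(p_f,0)$. An edge $(q,(a,b),q')$ induces the moves $(q,z)\xrightarrow{b}(q',z\oplus a)$ between positions.

Let $T=\{\bot<0<1<\dots<\infty\}$. For $b\in\mathbb Z$, put $\bot\ominus b=\bot$ and $\infty\ominus b=\infty$. For $\tau\in\mathbb N$, let $\tau\ominus b$ be $\tau-b$ if $\tau\ge b$, and $\bot$ otherwise. For all $y\in\mathbb N$ and $\tau\in T$ we then have
$$y\oplus b\le\tau\iff y\le\tau\ominus b. \tag{1}$$

For $g:V\to T$, let $U_g=\{(p,y): y\le g(p)\}$. The *support* of $g$ is the set of positions where $g\ne\bot$. Define
$$\Phi(g)(p)=\begin{cases}\max\{g(p')\ominus b: p\xrightarrow{b}p'\}&\text{if Reacher owns }p,\\ \min\{g(p')\ominus b: p\xrightarrow{b}p'\}&\text{otherwise.}\end{cases}$$
By (1), $\mathrm{Pre}(U_g)=U_{\Phi(g)}$. By Lemma 4, $W=U_f$ for a unique function $f$, the *threshold function*. It is the least $g$ such that
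$$g(p_f)\ne\bot\quad\text{and}\quad\Phi(g)\le g. \tag{2}$$

Once the support of $f$ is known, its values are given by an energy game. For $X\subseteq V$, let $G_X$ be the energy game on $X\cup\{\mathrm{sink}\}$ in which a move $p\xrightarrow{b}p'$ inside $X$ has weight $b$. A move that leaves $X$ is redirected to the sink with weight 0, and the sink has only a loop of weight 0. For $p\in X$, let $f_X(p)\in\mathbb N\cup\{\infty\}$ be the least credit with which Opponent wins $G_X$ from $p$. Outside $X$, let $f_X=\bot$.

**Lemma 5.** *Let $X$ be a subset of the support of $f$ that contains $p_f$.*

1. *Every position $p$ with $\Phi(f_X)(p)\ne\bot$ is in the support of $f$.*
2. *If $\Phi(f_X)(p)=\bot$ for all $p\notin X$, then $f_X=f$.*

*In particular, $f_X=f$ when $X$ is the support of $f$.*

*Proof.* The minimal credits of an energy game form the least function $h$ with values in $\mathbb N\cup\{\infty\}$ such that $h(p)\ge h(p')-b$ for all moves from a Reacher vertex $p$, and for some move from an Opponent vertex $p$. Indeed, they satisfy these constraints, and any solution $h$ lets Opponent keep his credit at least $h$.

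Since $h(p)\ge0$, the constraint of a move inside $X$ is equivalent to $h(p)\ge h(p')\ominus b$. The sink has minimal credit 0, so the constraint of a redirected move always holds, as does $h(p)\geq\bot\ominus b$. Thus $f_X$ is the least function $g$ with support $X$ such that $\Phi(g)\le g$ on $X$.

The function equal to $f$ on $X$ and to $\bot$ elsewhere is such a $g$, because $\Phi$ is monotone. Hence $f_X\le f$ and $\Phi(f_X)\le\Phi(f)\le f$, which gives item 1. Under the hypothesis of item 2, $f_X$ satisfies (2), so $f\le f_X$ as well. ∎

### 3.4 The case of zero-reachability

Throughout this subsection, $x_f=0$. We first bound the counter values that Reacher needs. The idea of passing from a bad sequence to an antichain is due to Schmitz [18].

**Lemma 6.** *Let $n=\max(|Q|,M,\|x_0\|)$. If $(q_0,x_0)$ is winning, then Reacher can reach the objective while keeping all counters at most $B$, where*

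- *$B=n\,(6|Q|M)^{|Q|}$ if $d=2$;*
- *$B=A_d(\kappa n)$ if $d\ge3$, for a constant $\kappa$ that depends only on $d$.*

*Proof.* Let Reacher play so that the rank decreases at each move, and consider a resulting play up to the objective. Let $c_0$ be its first configuration, and let $c_{j+1}$ be the first one whose norm exceeds that of $c_j$, as long as there is one. Then $\|c_j\|<\|c_{j+1}\|\le\|c_j\|+M$, and it suffices to bound the last of these norms.

For $i<j$, Lemma 4 excludes $c_i\le c_j$, and the norms exclude $c_j\le c_i$. So the $c_j$ are pairwise incomparable.

A *slice of dimension $e$* is a set of configurations obtained by fixing the location and the values of $d-e$ counters. Define
$$B_1(k)=2k^2,\qquad H_e(m)=B_e(2dm^2),\qquad B_{e+1}(k)=H_e^k(k).$$

*Claim.* Let $1\le e\le d$ and $k\ge\max(M,\|c_i\|)$. If $c_{i+1},\dots,c_j$ are covered by at most $k$ slices of dimension $e$, then $\|c_j\|\le B_e(k)$.

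A slice of dimension one is totally ordered, so it contains at most one of our configurations. For $e=1$ this gives $\|c_j\|\le k+kM\le2k^2$.

For slices of dimension $e+1$, *mark* an index in $(i,j]$ if its configuration is the first of $c_{i+1},\dots,c_j$ to lie in one of the given slices. At most $k$ indices are marked, and the first is $i+1$. Let $l$ be marked, and let $l'$ be the next marked index, or $j+1$ if there is none. Suppose that $\|c_{l-1}\|\le m$ with $m\ge k$, so that $\|c_l\|\le2m$.

Each configuration $c$ with index strictly between $l$ and $l'$ shares one of the given slices with a marked configuration $c'$ of norm at most $2m$. As $c'\not\le c$, some counter that this slice does not fix is smaller than $2m$ in $c$. These configurations are therefore covered by $k\cdot d\cdot2m\le2dm^2$ slices of dimension $e$. By induction, $\|c_{l'-1}\|\le H_e(m)$. Starting from $m=k$ and applying this to each marked index proves the claim.

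We apply the claim with $i=0$, $e=d$ and $k=n$, taking one slice per location. The function $B_2$ is doubly exponential, so it is bounded by a fixed iterate of $A_2$. If $e\ge2$ and $B_e$ is bounded by a fixed iterate of $A_e$, then $H_e\le A_e^r$ for a constant $r$, and
$$B_{e+1}(k)\le A_e^{rk}(k)\le A_e^{(r+1)k}(1)=A_{e+1}((r+1)k).$$
This is in turn bounded by a fixed iterate of $A_{e+1}$. The bound for $d\ge3$ follows.

For $d=2$ we count more carefully. At most $|Q|$ indices are marked. The configurations strictly between $l$ and $l'$ lie in $4|Q|m$ slices of dimension one, so there are at most $4|Q|m$ of them. Hence $\|c_{l'-1}\|\le2m+4|Q|mM\le6|Q|M\,m$. Starting from $m=n$ gives the stated bound. ∎

In dimension two this leaves a game of exponential size. For short-ranged systems we save space by guessing the thresholds one column at a time, in the manner of the algorithm of [6] for one-counter nets.

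**Proposition 7.** *$\text{Reach-NBVASS}_d(0)$ is in EXPTIME for $d=2$ and in $\mathbf F_d$ for $d\ge3$. Moreover, $\text{Reach-NBVASS}_2^1(0)$ is in PSPACE.*

*Proof.* By Lemma 6, the winner from $(q_0,x_0)$ does not change if Reacher loses on leaving the box $Q\times[0,B]^d$. This finite game can be solved in time polynomial in its size, which gives the first two bounds.

Now let $d=2$ and $M=1$. The winning set of the finite game is the least subset $U$ of the box that contains the objective and every element of $\mathrm{Pre}(U)$ in the box. It is downward closed, by the induction of Lemma 4. Consequently, $(q_0,(z_0,y_0))$ is losing if, and only if, there is a function $g:Q\times[0,B]\to\{\bot,0,\dots,B\}$ such that
$$g(q_f,0)\ne\bot,\qquad g(q_0,z_0)<y_0,\qquad \min(\Phi(g)(q,z),B)\le g(q,z)\ \text{ for all }q\text{ and }z\le B.$$
Here $g(q,z)$ is read as $\bot$ for $z>B$.

A column $(g(q,z))_{q\in Q}$ has polynomially many bits, and the conditions at $z$ involve only the columns $z-1$, $z$ and $z+1$. A nondeterministic algorithm can guess the columns in order, storing only $z$ and three columns. Savitch's theorem and complementation give membership in PSPACE. ∎

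For the lower bounds, we follow the scheme of Schnoebelen [19]: compute a large budget, run a simulation within it, and undo the computation to detect errors.

**Lemma 8.** *Fix $d\ge2$, and let $N=A_d(n)$. There are two short-ranged guarded gadgets of size $O(n)$, with Reacher locations and zero guards only, such that:*

- *the opening gadget, entered with the zero vector, can be left with $(N,0,\dots,0)$, and only with vectors $(N',0,\dots,0)$ where $N'\ge N$;*
- *from the closing gadget, Reacher can reach $\top$ if, and only if, the sum of the counters is at most $N$.*

*Proof.* Let $\varphi$ be nondecreasing. A gadget *computes* $\varphi$ on the first $k$ counters if it ignores the other counters and, when entered with $(m,0,\dots,0)$ on the first $k$,

- it can be left with $(\varphi(m),0,\dots,0)$;
- it can only be left with $(m',0,\dots,0)$ for some $m'\ge\varphi(m)$.

Gadgets in sequence compute the composition of their functions. Let $\mathrm{move}(i,j)$ be a loop with label $\mathbf e_j-\mathbf e_i$ whose exit is guarded by $x(i)=0$. It adds at least the old value of counter $i$ to counter $j$, and can add exactly that value.

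Let $\alpha_e(m)=\min\{k: m\le A_e(k)\}$, so that $\alpha_e(m)\le k$ if, and only if, $m\le A_e(k)$. We compute $A_e$ and $\alpha_e$ on $e+1$ counters by induction.

For $A_1$, run $\mathrm{move}(1,2)$, then a loop $(2,-1)$ whose exit is guarded by $x(2)=0$. For $\alpha_1$, use the loop $(1,-2)$ instead. Both loops are split.

For $A_{e+1}$, run $\mathrm{move}(1,e+2)$ and increment counter 1. Then repeatedly decrement counter $e+2$ and run the gadget for $A_e$. The exit is guarded by $x(e+2)=0$. At least $m$ rounds are needed, so the result is at least $A_e^m(1)$, and equality is possible.

For $\alpha_{e+1}$, repeatedly run the gadget for $\alpha_e$ and increment counter $e+2$. Then decrement counter 1, pass the guard $x(1)=0$, and run $\mathrm{move}(e+2,1)$. The guard can be passed after $j$ rounds exactly when $\alpha_e^j(m)\le1$. This means $m\le A_e^j(1)$, that is, $j\ge\alpha_{e+1}(m)$.

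The opening gadget increments counter 1 and runs $n$ copies of the gadget for $A_{d-1}$. The closing gadget moves all counters into the first, runs $n$ copies of the gadget for $\alpha_{d-1}$, decrements counter 1, and goes to $\top$ with the guard $x(1)=0$. They are correct because $N=A_{d-1}^n(1)$. ∎

**Theorem 9.** *$\text{Reach-NBVASS}^1_2(0)$ is PSPACE-complete and $\text{Reach-NBVASS}_2(0)$ is EXPTIME-complete. For $d\ge3$, both $\text{Reach-NBVASS}^1_d(0)$ and $\text{Reach-NBVASS}_d(0)$ are $\mathbf F_d$-complete.*

*Proof.* Proposition 7 gives the upper bounds.

For the short-ranged lower bounds we use Proposition 2. Between the two gadgets of Lemma 8, we place a game in which the entries of every label sum to zero. In that part, the sum of the counters never decreases, and it increases whenever a zero counter is decremented. So Reacher wins if, and only if, starting from $(N,0,\dots,0)$, he can force the play into the closing gadget without any zero counter being decremented.

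*$\mathbf F_d$-hardness.* Given a deterministic two-counter machine and $n$ in unary, it is $\mathbf F_d$-hard to decide whether the machine halts, from zero counters, with the sum of its counters never exceeding $A_d(n)$ [17]. We store its counters in counters 2 and 3. An increment of counter $i$ has label $\mathbf e_i-\mathbf e_1$. A test has a branch guarded by $x(i)=0$ and a branch with label $\mathbf e_1-\mathbf e_i$. Reacher makes all choices, and the halting instruction leads to the closing gadget. He wins exactly on the positive instances.

*PSPACE-hardness.* Nonemptiness of alternating finite automata over a one-letter alphabet is PSPACE-complete [9]. Take such an automaton with $n$ states. The set of states that accept the word of length $k+1$ is determined by the set for length $k$. So if some word is accepted, then one of length at most $N=A_2(n)=2^n$ is.

Reacher first repeats the label $(-1,1)$ as often as he likes, which selects a length $k\le N$ in counter 1. The play then enters the initial state. At each state, Reacher may apply $(-1,1)$, after which the players evaluate the transition formula to select the next state. Reacher resolves disjunctions and Opponent resolves conjunctions, along edges with label 0. At an accepting state, Reacher may instead go to the closing gadget with the guard $x(1)=0$. He wins with the choice $k$ exactly when the word of length $k$ is accepted.

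*EXPTIME-hardness.* A countdown game is given by a graph with positive binary weights, an initial vertex and a number $C$. In each round, the first player names the weight $k$ of some outgoing edge, not exceeding the current number. The second player follows an outgoing edge of weight $k$, and the number decreases by $k$. Deciding whether the first player can force the number to 0 is EXPTIME-complete [10].

Make each vertex $s$ a Reacher location. For each weight $k$ leaving $s$, add an edge with label $(-k,k)$ to an Opponent location $(s,k)$, from which edges with label 0 lead to the corresponding successors. Also add an edge with label $(0,-C)$ from $s$ to $q_f$, which has only a loop with label 0. Start with the counters $(C,0)$.

The sum of the counters equals $C$ until Reacher names an illegal weight, and exceeds $C$ from then on. Hence the move to $q_f$ reaches the objective exactly when all weights were legal and the first counter is zero. ∎

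### 3.5 The case of one zero entry in dimension two

By symmetry, we take $x_f=(c,0)$ with $c\ge1$, and we call the counters $z$ and $y$. The game is monotone in $y$ only, so Lemma 6 does not apply.

A *one-counter energy game* is an energy game with weights in $\{-1,0,1\}$ on the configuration graph of an automaton with one counter, unit updates and zero tests. Owners depend on the control state and weights on the transition.

**Theorem 10** ([1, Theorem 5]). *In a one-counter energy game, the set of triples (control state, counter value, credit) from which Opponent wins is semilinear.*

To combine this with Lemma 5, we show that the support of $f$ is ultimately periodic. The shifting argument is similar to that of [1, Lemma 8].

**Theorem 11.** *For $c\ge1$, $\text{Reach-NBVASS}_2((c,0))$ is decidable.*

*Proof.* After splitting edges, the system is short-ranged. By Dickson's lemma in $T^Q$, there are $l>c$ and $K\ge1$ such that $f(q,l)\le f(q,l+K)$ for all $q$. Define
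$$g(q,z)=\begin{cases}f(q,z)&\text{if }z\le l,\\ \min(f(q,z),f(q,z+K))&\text{if }z\ge l.\end{cases}$$
The two cases agree at $z=l$.

Since $g\le f$, we have $\Phi(g)\le f$. A move from $(q,z)$ with $z>l$ leads to some $(q',z')$ with $z'\ge l$, and the same edge leads from $(q,z+K)$ to $(q',z'+K)$. So for $z>l$ we also have
$$\Phi(g)(q,z)\le\Phi(f)(q,z+K)\le f(q,z+K).$$
Thus $\Phi(g)\le g$. As $g(q_f,c)=f(q_f,c)$, the function $g$ satisfies (2), and $f\le g$. In other words, $f(q,z)\le f(q,z+K)$ for all $q$ and all $z\ge l$.

Let $X$ be the support of $f$. For each $q$, along each residue class modulo $K$ beyond $l$, membership in $X$ changes at most once. So there is $L\ge1$ such that, for $z\ge L$, whether $(q,z)\in X$ depends only on $q$ and $z\bmod K$.

It follows that $G_X$ can be presented as a one-counter energy game. The control state stores $q$, $\min(z,L)$ and $z\bmod K$, which determine membership in $X$. The counter stores $\max(z-L,0)$, and a zero test detects the step from $L$ to $L-1$.

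By Lemma 5, $(p,y)$ is winning exactly when $p\in X$ and either $y=0$ or the credit $y-1$ is insufficient for Opponent in $G_X$ from $p$. By Theorem 10, $W$ is therefore definable in Presburger arithmetic.

We now run two procedures in parallel. The first searches for $n$ such that the initial configuration is in $W_n$. The second enumerates Presburger-definable sets $U$ and checks whether $U$ contains the objective, includes $\mathrm{Pre}(U)$ and omits the initial configuration. These checks are decidable. The first procedure stops exactly when the initial configuration is winning. The second stops exactly when it is losing, since it can then take $U=W$. ∎

For the lower bounds, we view $z$ as time and the thresholds as the registers of a deterministic program. The first counter plays a similar role in the reduction of Jančar, Osička and Sawa [8] for countdown games.

A *register system* is a finite set of equations $r=e_r$, one for each register $r$. Every expression $e$ has a value $e(z)\in T$ for each $z\in\mathbb N$. Expressions are built from:

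- registers, the constants $\bot$, $0$, $\infty$, and the operations $\min$ and $\max$;
- $e+1$ and $e-1$, which stand for $e\ominus(-1)$ and $e\ominus1$;
- the test $[e]$, which is $\bot$ if $e$ is $\bot$, and $\infty$ otherwise;
- $\langle z<\delta\rangle$ and $\langle z\ge\delta\rangle$, which are $\infty$ when true and $\bot$ when false;
- the *delay* $r(z-\delta)$, which is $\bot$ when $z<\delta$.

Here $\delta\ge1$ is a constant. No register may depend on itself except through a delay, so all values are well defined.

**Lemma 12.** *Given a register system and a register $r$, one can build in polynomial time a guarded game for $(c,0)$ that Reacher wins if, and only if, $r(z)\ne\bot$ for some $z$. The norms of its labels are at most the maximum of 1 and the constants $\delta$.*

*Proof.* We give each expression $e$ a location $\ell_e$ such that $(\ell_e,(z,y))$ is winning exactly when $y\le e(z)$. Reacher owns all locations except those for $\min$.

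- For $\bot$, use a location with only a loop. For $\infty$, use $\top$. For 0, go to $\top$ with the guard $y=0$.
- For a register, go to its defining expression. For $\min$ and $\max$, the owner selects an argument.
- For $e+1$ and $e-1$, go to $\ell_e$ with label $(0,-1)$ and $(0,1)$ respectively. This is correct by (1).
- For $[e]$, use a loop $(0,-1)$ and an edge to $\ell_e$. Reacher can lower $y$ to zero, so he wins exactly when $e(z)\ne\bot$.
- For the last three forms, first apply $(1-\delta,0)$, after which the first counter is zero exactly if it was below $\delta$. For $\langle z<\delta\rangle$ and $\langle z\ge\delta\rangle$, go to $\top$ with the guard $z=0$ and $z>0$ respectively. For a delay $r'(z-\delta)$, go to $\ell_{r'}$ with the guard $z>0$ and the label $(-1,0)$.

The property follows by induction on $z$ and, for fixed $z$, on the dependencies between expressions. The game starts with the counters $(0,0)$ in a Reacher location that has a loop $(1,0)$ and an edge to $\ell_r$. ∎

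All operations are monotone, so a register cannot be tested for zero directly. As in Lipton's construction [12], we store its complement too, and test that the complement is large. A clock of period $K$ permits this test for values below $K$, and this in turn yields a clock of period $K^2$.

**Theorem 13.** *For $c\ge1$, $\text{Reach-NBVASS}^1_2((c,0))$ is EXPSPACE-hard and $\text{Reach-NBVASS}_2((c,0))$ is 2-EXPSPACE-hard.*

*Proof.* Let $D\ge2$. Let $\mathcal C$ be a deterministic counter machine whose counters start at zero and stay below $2^{2^{D-1}}$. We build a register system with constants $\delta\in\{1,D\}$, of size polynomial in $|\mathcal C|$ and $\log D$, in which an output register differs from $\bot$ at some point exactly if $\mathcal C$ accepts.

*Levels and Booleans.* Write $z=tD+i$ with $0\le i<D$, and call $i$ the *level* and $t$ the *time*. To give a register $r$ the initial value $e_0$ and the next value $r^+$ at every level, we use an auxiliary register $r^+$ and the equation
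$$r=\max\big(\min(\langle z<D\rangle,e_0),\ r^+(z-D)\big).$$

A *Boolean* is a pair of registers $(b,\bar b)$ whose value is either $(\infty,\bot)$, for true, or $(\bot,\infty)$, for false. We write "if $b$ then $e$ else $e'$" for $\max(\min(b,e),\min(\bar b,e'))$. The equations
$$o=\max(\langle z<1\rangle,\,o(z-D)),\qquad \bar o=\max\big(\min(\langle z\ge1\rangle,\langle z<D\rangle),\,\bar o(z-D)\big)$$
define a Boolean that is true exactly at level 0. The pair $(\pi,\bar\pi)$ with initial value $(\bot,\infty)$ and next value $(\bar\pi,\pi)$ is a Boolean that is true exactly at odd times.

*Clocks.* A *clock of period $K$* at a given level is a Boolean that is true exactly when $t\equiv-1\pmod K$. Take registers $s,u,\bar u,w$ with initial values $0,0,\infty,0$, and the equations
$$\begin{aligned}
a&=\text{if }o\text{ then }\pi\text{ else }a'(z-1), &\qquad a'&=\min(a,[w]),\\
\bar a&=\text{if }o\text{ then }\bar\pi\text{ else }\bar a'(z-1), &\qquad \bar a'&=\max(\bar a,[\bar u-1]),
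\end{aligned}$$
$$\begin{aligned}
s^+&=\text{if }a\text{ then }0\text{ else }s+1,\\
u^+&=\text{if }a'\text{ then }0\text{ else if }a\text{ then }u+1\text{ else }u,\\
\bar u^+&=\text{if }a'\text{ then }\infty\text{ else if }a\text{ then }\min(\bar u,s)-1\text{ else }\bar u,\\
w^+&=\text{if }a\text{ then }u^+\text{ else }w-1.
\end{aligned}$$

Suppose that $(a,\bar a)$ is a clock of period $K\ge2$ at some level. Write $t=jK+h$ with $0\le h<K$, and let $m=j\bmod K$. We claim that at this level
$$s=h,\qquad u=m,\qquad w=m\ominus h,\qquad \bar u=\begin{cases}\infty&\text{if }m=0,\\K-1-m&\text{otherwise.}\end{cases}$$

This holds at time 0. If it holds at time $t$, then $a'$ is $\infty$ exactly when $h=m=K-1$, and $\bar a'$ is $\infty$ exactly when $h<K-1$ or $m<K-1$. So $(a',\bar a')$ is a Boolean at time $t$, and there are three cases.

- If $h<K-1$, then $s$ increases, $w$ decreases, and $u,\bar u$ are unchanged.
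- If $h=K-1$ and $m<K-1$, then $(s,u,\bar u,w)$ becomes $(0,\,m+1,\,K-2-m,\,m+1)$.
- If $h=m=K-1$, then the four registers return to their initial values.

In each case the claim holds at time $t+1$. Hence $(a',\bar a')$ is a clock of period $K^2$, and it serves as $(a,\bar a)$ at the next level. By induction, $(a,\bar a)$ is a clock of period $2^{2^i}$ at level $i$.

*Simulation.* We add further registers, on which the clocks do not depend. We only consider their values at level $D-1$, where the period is $K=2^{2^{D-1}}$.

Each instruction $\ell$ of $\mathcal C$ has a register $b_\ell$, and each counter $x$ has registers $x,\bar x,w_x$. All are initially $\bot$. A new starting instruction has a register that is initially $\infty$.

A transition $\tau$ of $\mathcal C$ has a source $\ell$, a condition, a target, and an update $v_{\tau,x}\in\{-1,0,1\}$ for each counter $x$. Let $\mathrm{en}_\tau$ be $b_\ell$ if the condition is trivial, $\min(b_\ell,[w_x])$ if it is $x=0$, and $\min(b_\ell,[x-1])$ if it is $x>0$.

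When $a$ is false, each $w_x$ decreases by one and the other new registers keep their values. When $a$ is true, the next values are
$$b_\ell^+=\max_{\tau\text{ with target }\ell}\mathrm{en}_\tau,\qquad x^+=\max_\tau\min(\mathrm{en}_\tau,\,x+v_{\tau,x}),\qquad w_x^+=\bar x^+=\max_\tau\min(\mathrm{en}_\tau,\,\bar x-v_{\tau,x}),$$
where an empty maximum is $\bot$. The new starting instruction has one unconditional transition, to the initial instruction of $\mathcal C$. For this transition we use $0$ in place of $x+v_{\tau,x}$, and $s$ in place of $\bar x-v_{\tau,x}$. Note that $s=K-1$ whenever $a$ is true.

We claim that at time $(j+1)K+h$, with $0\le h<K$, the registers describe the configuration of $\mathcal C$ after $j$ steps. That is, $b_\ell$ is $\infty$ for the current instruction and $\bot$ for the others, $x$ holds the counter value, $\bar x=K-1-x$, and $w_x=\bar x\ominus h$. The starting transition establishes this for $j=0$. When $h=K-1$, we have $w_x\ne\bot$ exactly if $x=0$. So $\mathrm{en}_\tau$ is $\infty$ for the transition that $\mathcal C$ takes and $\bot$ for all others, and the claim passes to $j+1$. After $\mathcal C$ halts, all these registers become $\bot$.

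The output register is $\min(o,\,b_{\mathrm{accept}}(z-1))$. It reads $b_{\mathrm{accept}}$ at level $D-1$ only, so it has the required property.

*Complexity.* A Turing machine that uses space $S$ on a given input is simulated by a polynomial-size deterministic counter machine with counters below $2^{O(S)}$ [5]. For a language in 2-EXPSPACE, an exponential $D$ suffices, and it has polynomially many bits. For a language in EXPSPACE, a polynomial $D$ suffices, and all edges can be split. Lemma 12 and Proposition 2 complete both reductions. ∎

## 4 Non-blocking games in dimension one

In dimension one every objective is decidable: add an idle second counter and apply Proposition 7 or Theorem 11. It remains to treat the objective zero with binary labels. Positions are now just locations, so the support of $f$ can be found one element at a time.

We use two facts on finite energy games from [3]. Deciding whether a given credit suffices is polynomial-time equivalent to deciding mean-payoff games. Moreover, a finite minimal credit is at most the number of vertices times the largest absolute weight.

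**Theorem 14.** *$\text{Reach-NBVASS}_1(0)$ is equivalent to mean-payoff games under polynomial-time Turing reductions. In particular, it is in $\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* Start with $X=\{q_f\}$ and repeat the following steps.

1. Compute $f_X$ by binary search on the credits in $G_X$, using an oracle for mean-payoff games.
2. If some $q\notin X$ has $\Phi(f_X)(q)\ne\bot$, add it to $X$. Otherwise stop, and accept exactly if $x_0\le f_X(q_0)$.

By Lemma 5, $X$ stays within the support of $f$, and $f_X=f$ when the algorithm stops. There are at most $|Q|$ rounds, each of polynomial length. Mean-payoff games are in $\mathrm{NP}\cap\mathrm{coNP}$, which is closed under polynomial-time Turing reductions.

Conversely, take a finite energy game with initial credit $k$. Add a location $q_f$ with only a loop of label 0. Replace each edge $(p,b,q)$ by $(p,b,t)$, $(t,0,q)$ and $(t,0,q_f)$, where $t$ is a new Reacher location. Start with the counter value $k+1$.

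As long as the credit has stayed nonnegative, the counter exceeds it by one. The counter thus becomes zero for the first time when the credit becomes negative for the first time, and Reacher can then move to $q_f$. So he wins if, and only if, the credit $k$ is insufficient for Opponent. ∎

Any algorithm for mean-payoff games therefore applies with polynomial overhead, including the quasipolynomial one announced in the preprint [14]. Theorems 3, 9, 11, 13 and 14, with the polynomial-time bound of [15], establish Theorem 1.

## 5 Conclusion

We have determined for which dimensions and objective vectors counter reachability games are decidable under the non-blocking semantics. The zero vector is the only objective that remains decidable beyond dimension two. With binary labels, its complexity rises from that of mean-payoff games in dimension one, through EXPTIME in dimension two, to $\mathbf F_d$ in dimension $d\ge3$.

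One gap remains. For the objectives $(c,0)$ with $c\ge1$, our decision procedure gives no complexity bound, and we do not know whether the lower bounds of Theorem 13 are tight.
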